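\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{From Coase to Pacman: A Finite-Horizon Folk Theorem\\ for Large Stationary Markets with Free Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a monopolistic retailer without commitment can earn by selling an indivisible storable good to $N$ strategic consumers over $T$ periods. We assume that storage is free, that all actions are observed, and that each consumer has the same value in every period. The distribution of values is fixed, finitely supported and generic, and a static monopolist would exclude some consumers. For markets with $N\ge\kappa T^2$, where $\kappa$ depends only on the distribution, we prove a folk theorem. Assign to each consumer any price between the lowest value in the market and her own value. Then there is a subgame perfect equilibrium, with mixing only off the equilibrium path, in which she consumes in all but $O(\log T)$ periods and pays that price per period, up to $O(\log T/T)$. As a result, equilibrium revenues per consumer and period fill out exactly the interval from the Coasian profit to the entire surplus, at a rate independent of $N$. Thus, in these markets, the difference between atomic and non-atomic consumers survives however large the market becomes.
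\end{abstract}

\section{Introduction}

A retailer who sells a storable good competes with the units that it sold earlier. It may face this competition by preannouncing all of its prices, or by using contingent pricing, in which each price depends on the history of the market. How much can it earn under contingent pricing? Is commitment worth having?

For a divisible good and price-taking consumers, \citet{DHL} showed that a lack of commitment raises prices and lowers both profit and consumer surplus. \citet{BRV} found that all three conclusions can fail with finitely many consumers and an indivisible good. They also built markets with free storage in which contingent pricing earns $\Omega(\log N)$ times as much as preannounced pricing. Later, \citet{BBV} gave logarithmic bounds for the opposite ratio. These results are about worst-case markets. For instance, in the logarithmic multi-buyer example of \citet{BRV}, only one consumer wants the good in any given period. They do not say what happens in an ordinary market, where many small consumers return period after period. Indeed, \citet{BRV} leave the characterization of the equilibria of contingent pricing as an open problem.

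The literature on durable goods offers two extreme predictions. \citet{Coase} conjectured that a seller without commitment loses its monopoly power, and \citet{GSW} proved this for stationary equilibria with a continuum of consumers: the opening price falls to the lowest value as offers become frequent. When the lowest value does not exceed cost, \citet{AD} obtained every profit up to the static monopoly profit. With finitely many consumers, on the other hand, \citet{BSS} exhibited a \emph{Pacman} equilibrium in which the seller takes the entire surplus. All of these results use an infinite horizon. For a finite horizon, \citet{BSV} proved that equilibria in which consumers buy in order of value earn at most the static monopoly profit plus the price of one unit. This suggests that a deadline and a large population should together bring us back to the continuum model.

The theory of repeated games points the same way. The finite-horizon folk theorem of \citet{BK} needs a stage game with several equilibrium payoffs, and a generic static monopoly has just one. Folk theorems for stochastic games \citep{Dutta,Marlats} assume that the long-run opportunities of the players do not depend on the state. That fails here, since one purchase can take a consumer out of the market for good.

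\subsection{Contributions}

We show that this suggestion is wrong for storable goods with recurring demand. We work in the multi-buyer model of \citet{BRV}, with free storage and values that are constant over time. Fix a generic distribution on finitely many positive values, with lowest value $v_1$ and mean $\bar v$, whose static monopoly price exceeds $v_1$. Let the number of consumers be at least $\kappa T^2$, for a constant $\kappa$ that depends only on the distribution.

Our main result, Theorem~\ref{thm:folk}, states that every division of the surplus in which each consumer pays between $v_1$ and her own value is attained in a subgame perfect equilibrium, up to $O(\log T/T)$ per consumer and period. No equilibrium has revenue per consumer and period outside $[v_1,\bar v]$. So we obtain the exact limit of the set of equilibrium revenues, and its endpoints are the predictions of Coase and of Pacman. The horizon needed for a given accuracy does not grow with $N$. In particular, in \emph{every} such market with a long enough horizon, contingent pricing beats preannounced pricing by a constant factor in one equilibrium and loses by a constant factor in another.

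The proof has three steps. First, we construct an exact equilibrium in which prices fall through a fixed list of levels. It earns essentially the preannounced revenue, but it leaves us free to choose who stocks up at the high prices. Second, we use this freedom to hold any one consumer to a total surplus of $O(\log T)$. Third, we use these punishments to sustain boycotts that hold the retailer to the Coasian profit.

The first step develops the threat prices of \citet{BSV} for consumers with many units of demand that expire over time. Making each of many small agents pivotal is an idea of \citet{BL}, and player-specific punishments come from \citet{Abreu} and \citet{BK}. That finite and continuum populations can behave differently under perfect observation is known in other games \citep{LP,FLP}.

We depart from \citet{BRV} by allowing mixed strategies. The equilibria of Theorem~\ref{thm:folk} have deterministic paths. Off the path, they use a lottery by the retailer, and they may mix in subgames whose play we do not need to control.

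\section{The Model}

There are $T$ periods and $N$ consumers. Consumer $i$ can consume one unit per period, and each unit consumed is worth $u_i$ to her. The values belong to a set $0<v_1<\dots<v_m=1$, and exactly $f_jN$ consumers have value $v_j$. The \emph{demand} $(v,f)$ is fixed, with positive rational shares $f_j$.

In each period the retailer posts a price $p\ge0$. The consumers then choose simultaneously how many units to buy and whether to consume one. All actions are observed. Production and storage are free, and there is no discounting. Units are not resold or thrown away, and nobody holds more units than she has time to consume. An \emph{equilibrium} is a subgame perfect Nash equilibrium, in which players may randomize over finitely many actions. A \emph{response} to a price is an equilibrium of the subgame that begins just after that price has been posted.

We count time backwards. At \emph{horizon} $k$ there are $k$ periods left, and the \emph{need} $n_i$ of consumer $i$ is $k$ minus her stock. The state is \emph{empty} if $n_i=k$ for all $i$. An action of a consumer is a purchase $q$ together with a next need $n_i'\in\{0,\dots,k-1\}$. Here $n_i'=n_i-q$ if she consumes, and $n_i'=n_i-q-1$ if she does not. Every unit bought is eventually consumed. So, in any subgame, she maximizes her \emph{surplus}, the sum of $(u_i-p)q$ over the remaining periods.

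\subsection{Generic Demand}

Let $F(p)$ be the fraction of consumers with value less than $p$. For each value $v$ define the line
\[
\ell_v(x)=v\cdot(x-F(v)).
\]
If only the lowest-valued fraction $x$ of the consumers is present, then the static monopoly revenue is $N\max_v\ell_v(x)$. We call the demand \emph{generic} if no three of these lines have a common point and no two of them cross at $x=1$ or at any $x=F(v_j)$. For fixed shares, this excludes only a set of values of measure zero.

The slopes of the upper envelope of the lines on $[0,1]$ are the \emph{levels} $h_0>h_1>\dots>h_r=v_1$. Its \emph{breakpoints} are $x_0>\dots>x_{r-1}$. With $x_{-1}=1$ and $x_r=0$, the envelope has slope $h_a$ on $[x_a,x_{a-1}]$. For $a<r$ put $\tau_a=x_a-F(h_a)$. Then $\tau_a>0$ and
\begin{equation}\label{eq:tau}
(h_a-h_{a+1})\,\tau_a=h_{a+1}\,(F(h_a)-F(h_{a+1})).
\end{equation}

The static monopoly price is $h_0$, and it earns $\mu=h_0(1-F(h_0))$ per consumer. \emph{From Section~\ref{sec:skim} on, we assume that the demand is generic and that $h_0>v_1$.} Then $v_1<\mu<\bar v$, where $\bar v=\sum_jf_jv_j$.

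Under preannounced pricing, each unit is bought at the lowest price posted up to the time of its consumption. Hence the optimal preannounced revenue is $\Pi^{PA}=\mu NT$. If the good could not be stored, backward induction would give this same revenue in every equilibrium.

\subsection{Two Basic Facts}

\begin{lemma}\label{lem:exist}
Every subgame has an equilibrium.
\end{lemma}
\begin{proof}
By induction, fix an equilibrium for each state at horizon $k-1$. At horizon $k$, each price $p$ then defines a finite game among the consumers, with payoffs continuous in $p$. The pairs consisting of a price in $[0,k+1]$ and a Nash equilibrium of its game form a compact set. Choose the pair that is best for the retailer, and choose any Nash equilibrium at the other prices in this interval. Nobody buys at price $k+1$, so its Nash equilibrium can be reused at all higher prices.
\end{proof}

Whenever we leave the play after some history unspecified, in particular after simultaneous deviations, it is supplied by Lemma~\ref{lem:exist}.

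\begin{lemma}\label{lem:floor}
In every equilibrium starting from needs $n$, no unit is sold for less than $v_1$, and the expected revenue is at least $v_1\sum_in_i$. The expected surplus of consumer $i$ lies between $0$ and $(u_i-v_1)n_i$.
\end{lemma}
\begin{proof}
We use induction on the horizon, and may assume that $\sum_in_i>0$. At a price $p<v_1$, the inductive bound on surplus makes it strictly best for each consumer to buy her whole need. The retailer then earns exactly $p\sum_in_i$. Since $p$ can be taken arbitrarily close to $v_1$, the revenue bound holds and no price below $v_1$ is optimal. The upper bound on surplus follows, and a consumer secures zero by never buying.
\end{proof}

\subsection{An Example}

Dropping the normalization $v_m=1$, let $3s$ consumers have value $5$ and let $3s$ have value $2$. The preannounced revenue is $15s$ per period. Suppose that, in the last period, the low consumers and $H$ high consumers have no stock. Then price $2$ is optimal if $H\le2s$, and otherwise the retailer charges $5$.

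The two-period game has the following equilibrium. The retailer posts $5$. Every high consumer buys a unit to consume, and $s$ of them, chosen in advance, buy a second unit. The last price is $2$. None of the $s$ gains by waiting, because the last price would then be $5$. The revenue is $30s$, as under preannounced pricing. Other first prices do no better: the consumers act in the same way at prices in $(2,5)$, buy two units each at lower prices, and buy nothing at higher prices.

The other $2s$ high consumers each have a surplus of $3$, and \emph{any} $2s$ high consumers could be given this role. With a third period, the retailer can sell the role. It first posts a price of $8$, at which these $2s$ consumers each buy one unit. One who refuses swaps roles with one of the $s$. This response yields $46s$, so some equilibrium earns at least $46s$, compared with $\Pi^{PA}=45s$. The advantage does not shrink as $s$ grows. We shall see that, for long horizons and large markets, revenue per consumer and period ranges over $[2,3.5]$, while preannounced pricing earns $2.5$.

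\section{A Skimming Equilibrium}\label{sec:skim}

In this section we extend the two-period equilibrium of the example to many values and many periods. At price $h_a$, the consumers will stock up just enough to make the retailer post $h_{a+1}$ next.

\subsection{The Prices}

Fix a state $(k,n)$, and let $D(p)=\sum_{i:u_i\ge p}n_i$. A consumer is \emph{passive} at price $p$ if she buys one unit when $n_i=k$ and $u_i\ge p$, buys nothing otherwise, and consumes if she can. Her next need is then $n_i^0=\min\{n_i,k-1\}$. Let $t(p)$ count the consumers with $n_i=k$ and $u_i\ge p$, and put $D^0(p)=D(p)-t(p)$.

The retailer will be almost indifferent between two levels, so we must track its rounding gains exactly. Set $\alpha_r(k,n)=0$ and $\alpha_a(1,n)=0$. For $a<r$ and $k\ge2$, define
\begin{align*}
E_a&=h_{a+1}\sum_{i:\,h_{a+1}\le u_i<h_a}n_i^0+\alpha_{a+1}(k-1,n^0),\\
\theta_a&=\left\lfloor\frac{E_a-\alpha_a(k-1,n^0)}{h_a-h_{a+1}}\right\rfloor,
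\qquad
\alpha_a(k,n)=E_a-(h_a-h_{a+1})\theta_a .
\end{align*}
By induction, $\alpha_a(k,n)$ depends on $n$ only through the needs of consumers with value below $h_a$. Moreover,
\begin{equation}\label{eq:alpha}
0\le\alpha_a(k,n)-\alpha_a(k-1,n^0)<1,\qquad 0\le\alpha_a(k,n)\le k .
\end{equation}
The \emph{score} of level $h_a$ is $S_a(k,n)=h_aD(h_a)+\alpha_a(k,n)$. Let $P(k,n)$ be the level with the highest score, with ties broken in favour of the lower price.

\begin{lemma}\label{lem:threshold}
Let $a<r$ and $k\ge2$. Suppose that $n'$ agrees with $n^0$ for the consumers with value below $h_a$, and let $H$ be the total need of the others in $n'$. Then $S_{a+1}(k-1,n')\ge S_a(k-1,n')$ if and only if $H\le\theta_a$. If $H=\theta_a$, then $S_{a+1}(k-1,n')$ equals
\[
B_a:=h_{a+1}\theta_a+E_a=h_a\theta_a+\alpha_a(k,n).
\]
\end{lemma}
\begin{proof}
The two scores are $h_{a+1}H+E_a$ and $h_aH+\alpha_a(k-1,n^0)$.
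\end{proof}

\subsection{Positions}

We next describe the states that our strategies have to cover. The \emph{cuts} are the points $F(v_1),\dots,F(v_m),1$, together with one point $e_a\in(F(h_a),x_a)$ for each $a<r$, chosen not to be a breakpoint. By genericity, no cut is a breakpoint. Fix $\delta>0$ such that any two distinct points among the cuts and breakpoints are at least $4\delta$ apart. Number the consumers in increasing order of value. For consecutive cuts $y<y'$, the consumers with $y<i/N\le y'$ form a \emph{block}. The members of a block have the same value.

We choose a constant $\zeta>0$ that is sufficiently small in terms of the demand. Throughout, $N\ge\kappa T^2$, where $\kappa$ is chosen last and is sufficiently large. In this section, constants in $O(\cdot)$ depend on the demand but not on $\zeta$ or $\kappa$.

A \emph{position} $(k,n,C,Z)$ consists of a state, a set $C$ of at most $2(T-k)$ \emph{marked} consumers, and a set $Z$ of at most $\zeta N$ \emph{exempt} consumers. Consumers outside $C\cup Z$ are \emph{ordinary}. We require that:
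\begin{itemize}
\item every unmarked exempt consumer has need $k$;
\item there is a block, other than the lowest, such that the ordinary consumers below it have need $k$, those above it have need $0$, and the needs of those inside it differ by at most one.
\end{itemize}
We call this block \emph{marginal}. Marked consumers will be the first to be asked to stock up. Unmarked exempt consumers will not be asked until the price reaches $v_1$.

The \emph{size} of a position is $x=\sum_in_i/(kN)$. If $k\ge2$, then $(k-1,n^0,C,Z)$ is also a position, and its size $x^0$ is at least $x$.

\begin{lemma}\label{lem:position}
Every position has the following properties, where $k\ge2$ in (ii)--(iv).
\begin{enumerate}[(i)]
\item If $P(k,n)=h_a$, then $x_a-\delta\le x\le x_{a-1}+\delta$. If $k=1$, then $P(k,n)$ maximizes $pD(p)$ over all prices.
\item If $a<r$ and $x^0\ge x_a-\delta$, then every unmarked consumer with value below $h_a$ has need $k$, and $\theta_a=(k-1)\tau_aN+O(T^2)$.
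\item If $P(k-1,n^0)=h_b<p$, then $p\,t(p)\le h_b\,t(h_b)-2k$.
\item If $P(k,n)=h_a$ with $a<r$, then $D^0(h_a)-\theta_a>k|C|$ and $P(k-1,n^0)\ge h_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y<y'$ be the cuts of the marginal block. At most $2\zeta N$ consumers are not ordinary. Hence, with $z=t(v_1)/N$, every value $v$ satisfies
\begin{equation}\label{eq:shape}
\frac{D(v)}{kN}=(x-F(v))^++O(\zeta),\qquad \frac{t(v)}N=(z-F(v))^++O(\zeta).
\end{equation}
For $k\ge2$, both $z$ and $x^0$ lie within $O(\zeta)$ of $[y,y']$. If no ordinary member of the marginal block has need $k$, then $z=y+O(\zeta)$. Otherwise they all have need at least $k-1$, and $x^0=y'+O(\zeta)$. In either case there is a cut $y^*$ with
\begin{equation}\label{eq:cut}
z-O(\zeta)\le y^*\le x^0+O(\zeta).
\end{equation}

(i) We have $x\ge f_1/2$. By genericity, a line $\ell_v$ meets the envelope at a point $x\in[f_1/2,1]$ only if $v$ is a level $h_a$ and $x\in[x_a,x_{a-1}]$. By (\ref{eq:alpha}) and (\ref{eq:shape}), the line of $P(k,n)$ is within $O(\zeta)$ of the envelope at $x$. So is the line of any value that maximizes $pD(p)$. For small $\zeta$, compactness gives the bounds on $x$ and shows that such a maximizer is a level. When $k=1$, the scores are exactly $h_aD(h_a)$.

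(ii) We have $y'>e_a$, and so $y\ge e_a>F(h_a)$. This gives the first claim. The second follows from (\ref{eq:tau}), (\ref{eq:alpha}) and $|C|\le2T$.

(iii) By (i), $x_b-\delta\le x^0\le x_{b-1}+\delta$. If $b<r$ then $y\ge e_b$, and if $b=r$ then $y\ge f_1$. Thus $z\ge F(h_b)+\delta$. If $b\ge1$, then (\ref{eq:cut}) and the spacing of the cuts give $y^*\le x_{b-1}-4\delta$, so $z\le x_{b-1}-\delta$. If $b=0$, then $z\le1$. On this compact range of $z$, the line $\ell_{h_b}$ is positive and strictly above every steeper line. By (\ref{eq:shape}), $h_bt(h_b)-pt(p)$ is therefore at least a positive constant times $N$.

(iv) By (i), $x^0\ge x\ge x_a-\delta$, so (ii) applies. Since $S_a(k,n)>S_{a+1}(k,n)$, equation (\ref{eq:tau}) gives $D(h_a)\ge k\tau_aN-O(T^2)$. If $y^*<x_a$, then $t(h_a)\le(\tau_a-2\delta)N$ by (\ref{eq:shape}) and (\ref{eq:cut}). If $y^*>x_a$, then similarly $D^0(h_a)\ge(k-1)(\tau_a+2\delta)N$. In both cases
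\[
D^0(h_a)-\theta_a\ge2\delta N-O(T^2)>k|C| .
\]
By Lemma~\ref{lem:threshold}, $P(k-1,n^0)\ne h_{a+1}$. Lower levels are excluded by (i).
\end{proof}

\subsection{The Equilibrium}

Suppose that prices fall through $h_a,h_{a+1},\dots$, one level per period. Let $b\ge a$ be the least index with $h_b\le u_i$. If consumer $i$ has need $\nu$ at horizon $k$, is passive until $h_b$ is posted, and then buys her whole need, her surplus is
\[
\phi_i(k,\nu,a)=(u_i-h_b)\cdot\min\{\nu,\,(k-b+a)^+\}.
\]
This is non-decreasing in $\nu$ and in $a$. We will use the following observation.
\begin{quote}
($*$) If $p>h_a$, then the passive action maximizes $(u_i-p)q+\phi_i(k-1,n_i',a)$.
\end{quote}
Indeed, if $u_i<p$, the passive action minimizes $q$ and maximizes $n_i'$. Otherwise the objective is $(u_i-p)q+(u_i-h_a)n_i'$, and every action has $q+n_i'\le n_i$ and $n_i'\le k-1$.

\begin{theorem}\label{thm:skim}
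Let the demand be generic with $h_0>v_1$, and let $N\ge\kappa T^2$. Every position with $P(k,n)=h_a$ has an equilibrium with a deterministic path such that:
\begin{enumerate}[(a)]
\item the prices are $h_a,h_{a+1},\dots$, until $v_1$ has been posted or the game ends;
\item the revenue is $S_a(k,n)$;
\item each consumer $i$ has surplus at least $\phi_i(k,n_i,a)$, with equality if she is marked.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct this \emph{skimming equilibrium} by induction on $k$. The retailer posts $P(k,n)$. For $k=1$ the consumers are passive, and Lemma~\ref{lem:position}(i) applies. Let $k\ge2$. For every price $p$ we give a response with revenue at most $\max_aS_a(k,n)$. In Cases 2 and 3, a consumer who deviates becomes marked, and play continues with the skimming equilibrium of the resulting position.

\medskip\noindent\emph{Case 1: $p\le v_1$.} Every consumer buys her whole need. This is optimal by Lemma~\ref{lem:floor}. The revenue is at most $S_r(k,n)$, with equality at $p=v_1$.

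\medskip\noindent\emph{Case 2: $v_1<p\le P(k-1,n^0)$.} In this case, define $a$ by $h_{a+1}<p\le h_a$. Then $x^0\ge x_a-\delta$, so Lemma~\ref{lem:position}(ii) applies. Also $D^0(h_a)>\theta_a$. This follows from Lemma~\ref{lem:threshold} if $P(k-1,n^0)=h_a$, and otherwise from $x^0\ge x_a+3\delta$ and (\ref{eq:shape}).

Starting from $n^0$, lower the needs of consumers with value at least $h_a$, one unit at a time, until they total $\theta_a$. Take units from marked consumers first. After that, take each unit from an ordinary consumer, choosing the highest block possible and, within it, a consumer of largest need. The process stops before the ordinary consumers with value at least $h_a$ run out, because $\theta_a>(k-1)\zeta N$. Call the result $n'$. Each consumer with $u_i\ge h_a$ buys $n_i-n_i'$ units and consumes. All others are passive.

Now $(k-1,n',C,Z)$ is a position of size $x_a+O(\zeta)$, and so is the position after any one consumer deviates. By Lemma~\ref{lem:position}(i), the next price is $h_a$ or $h_{a+1}$ in all of these positions. By Lemma~\ref{lem:threshold}, it is $h_{a+1}$ if nobody deviates. Hence, by ($*$) and the inductive property (c), no consumer with $u_i<h_a$ gains by deviating.

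A consumer with $u_i\ge h_a$ who complies obtains at least
\begin{equation}\label{eq:comply}
(u_i-p)n_i+(p-h_{a+1})n_i' .
\end{equation}
If she deviates to a next need of at most $n_i'$, she pays at least $h_{a+1}$ for each later unit and obtains at most (\ref{eq:comply}). If she deviates to a larger next need, then the next price is $h_a$ by Lemma~\ref{lem:threshold}. As she is marked and $h_a\ge p$, she obtains at most $(u_i-p)n_i$. So we have a response.

Let $\Delta=D(h_a)-\theta_a>0$. By Lemma~\ref{lem:threshold}, the revenue is
\begin{equation}\label{eq:revenue}
B_a+p\,\bigl(\Delta+t(p)-t(h_a)\bigr).
\end{equation}
Note that $S_a(k,n)=B_a+h_a\Delta$. If no value lies in $[p,h_a)$, then (\ref{eq:revenue}) is at most $S_a(k,n)$, with equality at $p=h_a$. Otherwise let $v$ be the least such value, and put $\xi=F(h_a)+\Delta/N$. Then (\ref{eq:revenue}) is at most $B_a+N\ell_v(\xi)$. On the other hand, by (\ref{eq:alpha}) and Lemma~\ref{lem:position}(ii),
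\begin{align*}
S_a(k,n)&=B_a+N\ell_{h_a}(\xi),\\
S_{a+1}(k,n)&\ge B_a+h_{a+1}\bigl(\Delta+t(h_{a+1})-t(h_a)\bigr)\ge B_a+N\ell_{h_{a+1}}(\xi)-|C| .
\end{align*}
The slope of $\ell_v$ lies between those of $\ell_{h_{a+1}}$ and $\ell_{h_a}$, and $\ell_v$ passes strictly below their crossing point. It therefore lies below their maximum everywhere, by a fixed positive amount. Thus the revenue is less than one of these two scores.

\medskip\noindent\emph{Case 3: $p>P(k-1,n^0)=h_b$.} All consumers are passive, provided that none of them strictly gains by deviating. If some consumer would gain, choose one such consumer as a \emph{volunteer}. She is prescribed her best deviation and is marked whatever she does, while the others are passive.

The volunteer's action is optimal by construction. By ($*$), it leads to a next price below $h_b$. Changing the needs of at most two consumers changes the size by at most $2/N$. So, by Lemma~\ref{lem:position}(i), the next price is $h_{b+1}$, and a second consumer cannot push it lower by deviating. By ($*$) again, she cannot gain. At most two consumers become marked, as the definition of a position allows.

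The volunteer has positive surplus, so she pays at most $k$. Her next need is at most $n_i^0$, so by (\ref{eq:alpha}) she raises the highest score at horizon $k-1$ by at most $k$. With or without a volunteer, the revenue is at most
\[
p\,t(p)+S_b(k-1,n^0)+2k\ \le\ p\,t(p)+S_b(k,n)-h_b\,t(h_b)+2k\ \le\ S_b(k,n),
\]
by (\ref{eq:alpha}) and Lemma~\ref{lem:position}(iii).

\medskip
It remains to examine the price $P(k,n)=h_a$ itself. If $a=r$, Case~1 gives (a)--(c). If $a<r$, then by Lemma~\ref{lem:position}(iv) we are in Case~2, and every marked consumer with value at least $h_a$ buys her whole need. The revenue is $S_a(k,n)$, so this price is optimal, and the next price is $h_{a+1}$. Together with (\ref{eq:comply}), this proves (c) when $u_i\ge h_a$. When $u_i<h_a$, property (c) follows by induction, since $\phi_i(k,n_i,a)=\phi_i(k-1,n_i^0,a+1)$.
\end{proof}

We refer to the responses constructed in this proof as \emph{skimming responses}.

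\subsection{Fresh Positions}

A position is \emph{fresh} if every unmarked consumer has need $k$. Let $J$ be the block whose cuts enclose $x_0$. Its members have value at least $h_0$, and $|J|\ge8\delta N-1$. Put $\beta=3\delta(h_0-h_1)$.

\begin{lemma}\label{lem:fresh}
At a fresh position, $P(k,n)=h_0$, and the skimming equilibrium earns between $k\mu N-2kT$ and $k\mu N+k$. Moreover, for $k\ge2$:
\begin{enumerate}[(i)]
\item In the skimming response to any $p\in(v_1,h_0]$, each consumer $i$ has surplus at least $\phi_i(k,n_i,0)$. Each unmarked member of $J$ has surplus at least $\phi_i(k,k,0)+\beta k-2$.
\item At the empty state, the revenue $R_k(p)$ of the skimming response to $p\in[v_1,h_0]$ does not depend on $Z$. It takes every value between $v_1Nk$ and $R_k(h_0)$, and
\[
R_k(p)=kN\rho(p)+O(N),
\]
where $\rho$ is continuous and piecewise linear, with $\rho(v_1)=v_1$ and all slopes at least $1-x_0$.
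\end{enumerate}
\end{lemma}
\begin{proof}
The size is at least $1-\zeta$, so the first claims follow from Lemma~\ref{lem:position}(i) and (\ref{eq:alpha}). Likewise $P(k-1,n^0)=h_0$, so every $p\in(v_1,h_0]$ falls under Case~2. Let $h_{a+1}<p\le h_a$.

(i) As at the end of the last proof, each consumer obtains at least $\phi_i(k,n_i,a)\ge\phi_i(k,n_i,0)$. If $a\ge1$, an unmarked member of $J$ buys $k$ units at prices at most $h_1$, which is enough. If $a=0$, the next position has size $x_0+O(\zeta)$. Its marginal block is therefore $J$, and the ordinary members of $J$ have average need at least $3\delta(k-1)$. So every unmarked member of $J$ has next need at least $3\delta k-2$. She buys these units at prices at most $h_1$, and the rest at a price at most $h_0$.

(ii) The revenue is given by (\ref{eq:revenue}), which does not involve $Z$. By Lemma~\ref{lem:position}(ii), the estimate holds with $\rho(p)=p(1-x_a)+h_a\tau_a$. Continuity of $\rho$ and $\rho(v_1)=v_1$ follow from (\ref{eq:tau}).

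The function $R_k$ is piecewise linear and left-continuous. Between levels, it jumps only where $t(p)$ drops. As $p$ decreases to $h_{a+1}$, the expression (\ref{eq:revenue}) tends to at most
\[
B_a+h_{a+1}\bigl(\Delta+t(h_{a+1})-t(h_a)\bigr)\le S_{a+1}(k,n)=R_k(h_{a+1}).
\]
Thus all jumps of $R_k$ are downward, and it skips no value between $R_k(v_1)$ and $R_k(h_0)$.
\end{proof}

\section{Punishing a Consumer}

We now place two kinds of period in front of a skimming equilibrium. In a \emph{closed period}, the price exceeds $T$, so a consumer who buys has negative surplus whatever happens later. In a \emph{fee period}, the price is at least $1$, and certain consumers are each asked to buy one unit and to consume. Unless we say otherwise, the remaining consumers buy nothing and consume if they can. Both kinds of period take fresh positions to fresh positions, and no purchase in them yields any immediate gain.

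By Lemma~\ref{lem:fresh}(i), the members of $J$ will pay fees of order $k$ to stay unmarked. These fees can compensate the retailer for closing the market for a constant fraction of the remaining time.

\begin{lemma}\label{lem:punish}
There are constants $k_0$ and $\eta>0$ with the following property. At every fresh position with $Z=\emptyset$, and for every marked consumer $i$, there is an equilibrium in which the surplus of $i$ is at most
\[
L(k)=k_0+\frac2\eta\ln k .
\]
\end{lemma}
\begin{proof}
Take $\eta=\beta\delta/4$ and $k_0$ large. For $k\le k_0$, any equilibrium will do. For $k>k_0$ we use induction. Put $k'=\lceil(1-\eta)k\rceil$ and $L'=L(k'-1)$. Then $k'-2\ge k/2$ and $L'+2\le L(k)$. Write
\[
s(\nu)=\phi_i(k'-2,\min\{\nu,k'-2\},0).
\]
Play follows this plan.
\begin{enumerate}
\item The periods before horizon $k'$ are closed.
\item At horizon $k'$, let $\nu$ be the need of $i$. If $\nu\ge1$ and $s(\nu-1)\ge L'+1$, she is asked to pay a fee of $u_i+s(\nu-1)-L'$. Otherwise the period is closed.
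\item At horizon $k'-1$, the unmarked members of $J$ are asked to pay a fee of $\beta k/4$.
\item From horizon $k'-2$ on, the skimming equilibrium is played.
\end{enumerate}
A deviation by the retailer meets the skimming response. If $i$ deviates when asked for her fee, play switches to her punishment at horizon $k'-1$. Any other deviation by a consumer causes her to be marked, and the plan continues.

Consider consumer $i$. If she is asked for a fee, then paying leaves her exactly $L'$, and deviating leaves her at most $L'$. If she is not asked, she obtains $s(\nu)\le L'+2$. Since $s$ is non-decreasing, she has no other profitable deviation in steps 2 and 3. Her surplus from horizon $k'$ on thus depends only on her own need at that time. In step 1 we prescribe for her an optimal solution of the resulting one-person problem, which may involve forgoing consumption but involves no purchase. Her surplus is at most $L'+2\le L(k)$.

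Next consider a consumer $j\ne i$. If she complies, let $\nu_j$ be her need at horizon $k'-2$. By Lemma~\ref{lem:fresh}(i), her surplus net of any fee is at least $\phi_j(k'-2,\nu_j,0)$, because $\beta k/2-2\ge\beta k/4$. If she deviates, she gains nothing immediately, and she reaches step 4 marked and with need at most $\nu_j$. So she does not gain.

Finally, at any time during steps 1--3, the retailer's remaining revenue is at least
\[
\frac{\beta k}4(|J|-2T)+(k'-2)(\mu N-2T)\ \ge\ k\mu N+\beta\delta kN-(\eta k+2)N-2kT .
\]
For large $k_0$ and $\kappa$, this exceeds $k\mu N+k$, which bounds the revenue from a deviation.
\end{proof}

\section{Punishing the Retailer}

To hold the retailer below the monopoly revenue, the consumers must refuse prices that are below their values. The difficulty is that a consumer who breaks a boycott can buy her whole need, after which she cannot be punished. So a boycott of a price works only if each consumer expects a better deal later. We arrange this with a lottery over the exempt set, which does not affect the retailer's revenue.

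Let $k_1$ be a large constant. For $k\le k_1$, let $Y_k$ be the revenue of the skimming equilibrium at the empty state. For $k>k_1$, let
\[
Y_k=Y_{k_1}+v_1N(k-k_1).
\]
By (\ref{eq:alpha}), the skimming revenue at the empty state grows by between $\mu N$ and $\mu N+1$ with each extra period. Hence $v_1N\le Y_k-Y_{k-1}\le2N$ and $v_1Nk<Y_k\le R_k(h_0)$.

\begin{theorem}\label{thm:coase}
Let the demand be generic with $h_0>v_1$, and let $N\ge\kappa T^2$. For a suitable constant $k_1$, the following hold at the empty state at every horizon $k\le T$.
\begin{enumerate}[(a)]
\item Every price has a response with revenue at most $Y_k$.
\item If $k\ge k_1$, there is an equilibrium with a deterministic path and revenue $Y_k$, in which each consumer consumes in all but $O(1)$ periods and pays $v_1k+O(1)$ in total.
\end{enumerate}
\end{theorem}
\begin{proof}
For $k\le k_1$, the skimming responses give (a). Let $k\ge k_1$, and assume (a) for all horizons up to $k$. We first construct an equilibrium $\Gamma_k$ at horizon $k$. We then use it to prove (a) at horizon $k+1$, and finally we deduce (b). Until that last step, constants in $O(\cdot)$ do not depend on $k_1$.

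\medskip\noindent\emph{The equilibrium $\Gamma_k$.} Partition the consumers into $g=\lceil2/\zeta\rceil$ groups of size at most $\zeta N$. Fix $J'\subseteq J$ with $|J'|=\min\{|J|,\lfloor v_1N\rfloor\}$. By Lemma~\ref{lem:fresh}(ii), there is a price $\bar p\in(v_1,h_0]$ with $R_{k-2}(\bar p)=Y_{k-2}$. Play proceeds as follows.
\begin{enumerate}
\item At horizon $k$, the retailer posts one of the closed prices $T+1,\dots,T+g$, uniformly at random. The corresponding group becomes the exempt set $Z$.
\item At horizon $k-1$, the members of $J'$ are asked to pay a fee of $(Y_k-Y_{k-2})/|J'|$. This fee is at least $2$ and is $O(1)$.
\item At horizon $k-2$, the retailer posts $\bar p$, and the skimming response with exempt set $Z$ follows.
\end{enumerate}
For every outcome of the lottery, the retailer's remaining revenues at these three times are $Y_k$, $Y_k$ and $Y_{k-2}$. So it is willing to randomize, and the responses in (a) deter all other prices. A consumer who deviates in step 2 is marked, and the skimming equilibrium follows. By Lemma~\ref{lem:fresh}(i), this deters the deviation when $k_1$ is large. Thus $\Gamma_k$ is an equilibrium.

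From step 3 on, no unit is sold for more than $\bar p$. So $\bar pN(k-2)\ge Y_{k-2}$, which gives
\begin{equation}\label{eq:pbar}
k(\bar p-v_1)\ge(k_1-2)(\mu-v_1).
\end{equation}

\medskip\noindent\emph{The boycott.} Suppose that the retailer posts $p$ at the empty state at horizon $k+1$. If the skimming response earns at most $Y_{k+1}$, we use it. Otherwise $p>v_1$, and we prescribe that nobody buys and that $\Gamma_k$ follows. The revenue is then $Y_k\le Y_{k+1}$. A consumer who buys is marked and punished as in Lemma~\ref{lem:punish}. We must show that nobody wants to buy.

First we claim that
\begin{equation}\label{eq:close}
p\ge\bar p-O(1/k).
\end{equation}
Indeed, if $p<\bar p$, then Lemma~\ref{lem:fresh}(ii) gives
\[
Y_{k+1}<R_{k+1}(p)\le Y_{k-2}-kN(1-x_0)(\bar p-p)+O(N),
\]
and $Y_{k-2}\le Y_{k+1}$.

A consumer with value $v_1$ cannot gain, by Lemma~\ref{lem:floor}. Take a consumer with value $u>v_1$, and put $w=\min\{u,\bar p\}-v_1$. Define her \emph{loss} to be $(u-v_1)(k+1)$ minus her surplus.

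Suppose that she complies. The price reaches $v_1$ within $r+4$ periods, and she consumes in every period from then on. Apart from a fee of $O(1)$, she never buys at a price above $v_1+w$. With probability $1/g$ she is exempt, and then she buys all but $O(1)$ of her units at price $v_1$. Her expected loss is therefore at most
\begin{equation}\label{eq:loss1}
\left(1-\frac1g\right)wk+O(1).
\end{equation}

Suppose instead that she buys $q\ge1$ units. By Lemmas~\ref{lem:floor} and~\ref{lem:punish}, her later surplus is at most $\min\{(u-v_1)(k+1-q),L(k)\}$. Her loss is therefore at least
\[
(p-v_1)q+\bigl((u-v_1)(k+1-q)-L(k)\bigr)^+\ \ge\ \bigl(\min\{u,p\}-v_1\bigr)\left(k+1-\frac{L(k)}{u-v_1}\right).
\]
For large $k_1$ we have $L(k)/(v_2-v_1)\le k/(2g)$. By (\ref{eq:close}), her loss is then at least
\begin{equation}\label{eq:loss2}
\left(1-\frac1{2g}\right)wk-O(1).
\end{equation}
By (\ref{eq:pbar}), $wk\ge(k_1-2)\min\{v_2-v_1,\mu-v_1\}$. So (\ref{eq:loss2}) exceeds (\ref{eq:loss1}) when $k_1$ is large enough. This proves (a) at horizon $k+1$.

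\medskip\noindent\emph{Proof of (b).} We now treat $k_1$ as a constant. In $\Gamma_k$, replace the opening lottery by one of its outcomes. The retailer is indifferent, and nobody buys in that period, so this is still an equilibrium. Its path is deterministic, and each consumer consumes in all but $O(1)$ periods. Since $R_{k-2}(\bar p)=v_1Nk+O(N)$, Lemma~\ref{lem:fresh}(ii) gives $\bar p=v_1+O(1/k)$. Thus each consumer pays $v_1k+O(1)$.
\end{proof}

\section{A Folk Theorem for Contingent Pricing}

We can now punish every player. To reach a given division of the surplus, it suffices to collect the right fees and then play the Coasian equilibrium.

\begin{theorem}\label{thm:folk}
Suppose that storage is free and values are constant over time. Fix a generic demand with finitely many values whose static monopoly price exceeds the lowest value $v_1$. There is a constant $\kappa$ such that the following holds whenever $T\ge2$ and $N\ge\kappa T^2$. For any numbers $\pi_i\in[v_1,u_i]$, $i=1,\dots,N$, there is an equilibrium with a deterministic path on which every consumer $i$ consumes in all but at most $\kappa\log T$ periods and pays a total that is within $\kappa\log T$ of $\pi_iT$.
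\end{theorem}
\begin{proof}
If $T$ is below any fixed constant, the skimming equilibrium meets the requirements once $\kappa$ is large. So assume that $T$ is large. Put $d=\lceil\log_2T\rceil$ and $k=T-d-1\ge k_1$. There is a constant $\Lambda$ such that the equilibrium of Theorem~\ref{thm:coase}(b) gives each consumer $i$ a surplus of at least $(u_i-v_1)k-\Lambda$. Let
\[
A=\frac{d+1}{1-f_1},\qquad A'=A+\Lambda+L(T)+d+1 .
\]
Both are $O(\log T)$. Let $b_i$ be the largest even integer that is at most $((\pi_i-v_1)T-A')^+$.

Play begins with $d$ fee periods, at prices $2,4,\dots,2^d$. Consumer $i$ is asked to pay the fees that appear in the binary expansion of $b_i$. In the next period, every consumer with $u_i>v_1$ is asked to pay a fee of $A$. The state is still empty, and the equilibrium of Theorem~\ref{thm:coase}(b) follows. During the first $d+1$ periods, a deviation by the retailer meets the response of Theorem~\ref{thm:coase}(a). A consumer who deviates is marked and punished as in Lemma~\ref{lem:punish}.

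In each of these periods, the retailer's remaining revenue is at least $(d+1)N+Y_k\ge Y_T$, so it does not deviate. A consumer with value $v_1$ is asked for no fee and cannot gain, by Lemma~\ref{lem:floor}. Any other consumer obtains at most $L(T)$ by deviating. By complying, she obtains at least
\[
(u_i-v_1)k-\Lambda-A-b_i\ \ge\ L(T).
\]
The inequality follows from the choice of $A'$ when $b_i>0$, and from the size of $T$ when $b_i=0$.

So we have an equilibrium. Consumer $i$ goes without the good in at most $d+O(1)$ periods, and she pays $b_i+v_1k+O(\log T)=\pi_iT+O(\log T)$.
\end{proof}

\begin{corollary}\label{cor:range}
Under the assumptions of Theorem~\ref{thm:folk}, the expected revenue of every equilibrium, divided by $NT$, lies in $[v_1,\bar v]$. Every point of this interval is within $O(\log T/T)$ of such a normalized revenue. In particular, as $T\to\infty$ with $N\ge\kappa T^2$, the supremum and the infimum of the equilibrium revenues, divided by $\Pi^{PA}$, converge to
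\[
\frac{\bar v}\mu>1\qquad\text{and}\qquad\frac{v_1}\mu<1 .
\]
\end{corollary}
\begin{proof}
The bounds follow from Lemma~\ref{lem:floor}. For the converse, apply Theorem~\ref{thm:folk} with $\pi_i=v_1+\lambda(u_i-v_1)$ for $\lambda\in[0,1]$.
\end{proof}

Both gaps can be arbitrarily large in the same market. For $2\le j\le m$, take $v_j=2^{j-m}$ and $1-F(v_j)=2^{1-j}$, and let $v_1$ be very small. Then $\mu=2^{1-m}$ and $\bar v/\mu\ge(m-1)/2$, while $\mu/v_1$ is as large as we please. A small perturbation of the values makes this demand generic.

The assumption $h_0>v_1$ cannot simply be removed. Suppose that there are two values and that $v_2f_2<v_1$. We claim that the retailer posts $v_1$ at every state in which the low consumers have no stock. By induction, at a higher price the low consumers buy nothing, and the high consumers buy only for immediate consumption. Compared with selling every unit at $v_1$, the retailer then gains at most $(v_2-v_1)f_2N$ and loses $v_1f_1N$, which is more. Lemma~\ref{lem:floor} now proves the claim, and every equilibrium earns $v_1NT$.

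\section{Conclusions and future research}

We have determined the limiting set of equilibrium revenues under contingent pricing in large stationary markets with free storage, for every generic finite demand under which a static monopolist excludes some consumers. It is the whole interval from the Coasian profit to the total surplus. Storage is what creates this range. When only some consumers have to stock up to bring the price down, the choice of those consumers provides rewards and punishments that do not fade as the market grows. In these markets, therefore, any ranking of preannounced and contingent pricing rests on a choice among equilibria.

Several questions remain. Our construction uses free storage, and we do not know the limiting set for a fixed positive storage cost. Our constants depend on the spacing of the values, so the proof does not cover markets in which the number of distinct values grows with $N$. Nor does it cover horizons much longer than $\sqrt N$. We also do not know whether the theorem holds with strategies that are pure after every history. Finally, our equilibria rely on exact observation of individual actions. Since noise makes small agents negligible in other settings \citep{LP,FLP}, it would be interesting to find how much noise is needed here to restore the predictions of the continuum model.

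\end{document}
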